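\documentclass[aps,prl,onecolumn,amsmath,amssymb,nofootinbib]{revtex4}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{The Index Distribution of Gaussian Random Matrices from the Ground State of $N$ Charges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the large deviation law found by Majumdar, Nadal, Scardicchio and Vivo for the number $N_+$ of positive eigenvalues of an $N\times N$ Gaussian random matrix. For fixed Dyson index $\beta>0$ and $k/N\to c\in[0,1]$, the probability that $N_+=k$ is $\exp[-\beta N^2\Phi(c)+o(N^2)]$. We obtain the explicit function $\Phi$, its logarithmic singularity at $c=1/2$, and the conditioned density of eigenvalues. Convexity reduces the problem to a single configuration of $N$ charges, and a polynomial identity gives its limiting density. No functional integral, singular integral equation or large deviation principle for measures is needed. A separate argument, based on the tridiagonal model, shows that the variance of $N_+$ is $\ln N/(\beta\pi^2)+O(1)$ for each fixed $\beta>0$.
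\end{abstract}

\maketitle

The eigenvalues of a random matrix repel one another, so the number that fall in a given region fluctuates very little~\cite{Mehta}. The most basic count of this kind is the index $N_+$, the number of positive eigenvalues. When the matrix models the Hessian of a disordered energy landscape at a stationary point, the law of $N_+$ gives the relative frequency of minima, maxima and saddles of each order.

For real symmetric Gaussian matrices, a replica calculation by Cavagna, Garrahan and Giardina~\cite{CGG} predicted fluctuations of size $\sqrt{\ln N}$ around $N/2$. At the other extreme, Dean and Majumdar~\cite{DM} found that the event $N_+=N$ has probability $3^{-\beta N^2/4+o(N^2)}$. Majumdar, Nadal, Scardicchio and Vivo~\cite{MNSV} connected the two regimes by computing the rate function $\Phi(c)$ for every fraction $c=N_+/N$.

Their derivation replaces the eigenvalues by a continuous fluid and evaluates a functional integral at its saddle point. This leads to a singular integral equation on two unknown intervals, which is solved in~\cite{MNSV2} both by two applications of Tricomi's formula and by an ansatz for the resolvent. Within the same framework, P\'erez Castillo~\cite{PC} allowed an arbitrary threshold and expressed the derivative of the rate as an integral across the gap in the support; see~\cite{CFV} for a related shortcut. The standard way to turn such a calculation into a proof has three parts. One establishes the large deviation principle for the empirical measure~\cite{BAG}, transfers it to the discontinuous counting function, and solves a constrained equilibrium problem by potential theory~\cite{ST}. All or part of this program is carried out for related counts in~\cite{KS,AM,Bouali}. Prescribing the exact value of $N_+$ requires a further lower bound.

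Here we give a proof that avoids the variational problem over measures altogether. To state the results, fix $\beta>0$ and let the eigenvalues have joint density
\begin{equation}\label{jpdf}
P(\lambda_1,\dots,\lambda_N)\propto e^{-\frac{\beta}{2}\sum_i\lambda_i^2}\prod_{i<j}|\lambda_i-\lambda_j|^\beta .
\end{equation}
Let $k=k(N)\in\{0,\dots,N\}$ be any sequence with $k/N\to c$. Reflection exchanges $k$ and $N-k$, so we assume $1/2\le c\le1$ and set $\Phi(1-c)=\Phi(c)$. The theorem of~\cite{MNSV} consists of the following three statements.

(i) The limit
\begin{equation}\label{ld}
\lim_{N\to\infty}-\frac{\ln \mathrm{Prob}(N_+=k)}{\beta N^2}=\Phi(c)
\end{equation}
exists and is given by the $\beta$-independent formula \eqref{phi} below. It increases strictly from $\Phi(1/2)=0$ to $\Phi(1)=(\ln3)/4$.

(ii) Conditionally on $N_+=k$, the empirical distribution of the $\lambda_i/\sqrt N$ converges weakly, in probability, to the density
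\begin{equation}\label{rho}
\rho_t(x)=\frac1\pi\sqrt{\Big(2-x^2+\frac tx\Big)_+}\,.
\end{equation}
Here $(\cdot)_+$ is the positive part, and $t\ge0$ is the unique solution of $\int_0^\infty\rho_t=c$.

(iii) With $\simeq$ meaning that the ratio tends to one,
\begin{equation}\label{sing}
\Phi(c)\simeq-\frac{\pi^2}{2}\,\frac{(c-1/2)^2}{\ln|c-1/2|}\qquad(c\to1/2).
\end{equation}

The proof has three steps. Convexity shows that only the configuration of least energy matters. The polynomial vanishing on that configuration satisfies a differential equation, from which \eqref{rho} can be read off. Moving one charge at a time then gives both $\Phi$ and $\Phi'$. The shape of the support comes out of the argument, and Selberg's integral is not needed.

The tools are classical. Convexity of the energy of ordered charges is well known, and the passage from an equilibrium of charges to a differential equation is due to Stieltjes~\cite{Stieltjes}. Mart\'inez-Finkelshtein and Saff~\cite{MFS} studied its large $N$ limit for Lam\'e equations, with prescribed numbers of charges in adjacent intervals. The limit \eqref{cost} below is a form of the usual argument for Fekete points~\cite{ST}. Our contribution is to show that these tools suffice for all of (i)--(iii), and we prove each in the form needed. The variance formula of~\cite{MNSV} does not follow from (i)--(iii), so we prove it separately at the end. Constants in $O(\cdot)$ may depend on $\beta$.

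\medskip

We begin with the reduction to one configuration. Order the eigenvalues and put $x_i=\lambda_i/\sqrt N$. Then $\mathrm{Prob}(N_+=k)=Z_k/\sum_{j=0}^NZ_j$, where
\begin{gather*}
Z_k=\int_{C_k}e^{-\beta E(x)}dx,\qquad
E(x)=\frac N2|x|^2-\sum_{i<j}\ln|x_j-x_i|,\\
C_k=\{x_1\le\dots\le x_{N-k}\le0\le x_{N-k+1}\le\dots\le x_N\}.
\end{gather*}
The set $C_k$ is a closed convex cone, on which each term $-\ln|x_j-x_i|$ is convex. The energy diverges at collisions and at infinity. It therefore has a unique minimizer $y\in C_k$, the \emph{ground state}, whose coordinates are distinct. Write $E_k=E(y)$. Since $s\mapsto E(sy)$ is minimal at $s=1$,
\begin{equation}\label{virial}
|y|^2=\frac{N-1}{2}.
\end{equation}
Minimality also gives $\nabla E(y)\cdot(x-y)\ge0$ on $C_k$, so convexity of the logarithmic terms yields
\begin{equation}\label{convex}
E(x)\ge E_k+\frac N2|x-y|^2\qquad(x\in C_k).
\end{equation}

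For a bound in the other direction, take $v\in C_k$ with all $|v_i|\le1/N$. Then $y+v$ lies in $C_k$, and adding $v$ shortens no distance between charges. Hence
\[
E(y+v)\le E_k+N|y||v|+\frac N2|v|^2\le E_k+N+1 .
\]
These $v$ fill a volume $N^{-N}/[k!(N-k)!]\ge N^{-2N}$. Integrating the two bounds gives
\begin{equation}\label{sandwich}
N^{-2N}e^{-\beta(N+1)}\le e^{\beta E_k}Z_k\le\Big(\frac{2\pi}{\beta N}\Big)^{N/2},
\end{equation}
and therefore, uniformly in $k$,
\begin{equation}\label{reduction}
\ln\mathrm{Prob}(N_+=k)=-\beta\big(E_k-\min_jE_j\big)+O(N\ln N).
\end{equation}
This explains why the rate does not depend on $\beta$. Moreover, \eqref{convex} and \eqref{sandwich} show that for fixed $\epsilon>0$ the conditional probability of $|x-y|^2>\epsilon N$ is at most $\exp[-\beta\epsilon N^2/4+O(N\ln N)]$. To prove (ii) it is thus enough to find the limit of $\mu_N=N^{-1}\sum_i\delta_{y_i}$.

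\medskip

The second step finds this limit. Let $p(z)=\prod_i(z-y_i)$. A charge $y_i\ne0$ is free to move in both directions, so the force on it vanishes:
\[
Ny_i=\sum_{j\ne i}\frac1{y_i-y_j}=\frac{p''(y_i)}{2p'(y_i)} .
\]
The polynomial $z(p''-2Nzp')$ thus vanishes at every $y_i$, including a possible charge at the origin. It has degree $N+1$ and leading coefficient $-2N^2$, so for some real number $t_N$,
\begin{equation}\label{ode}
z\,(p''-2Nzp')=-N^2(2z+t_N)\,p .
\end{equation}
The constraint on the index enters only through $t_N$. In terms of $G_N(z)=p'(z)/[Np(z)]=\int\mu_N(ds)/(z-s)$, Eq.~\eqref{ode} reads
\begin{equation}\label{riccati}
(z-G_N)^2=z^2-2-\frac{t_N}{z}-\frac{G_N'}{N}.
\end{equation}

By \eqref{virial} the measures $\mu_N$ are tight. Consider a subsequence converging to a probability measure $\mu$, and let $G(z)=\int\mu(ds)/(z-s)$. For $\im z>0$ we have $G_N\to G$ and $|G_N'|\le(\im z)^{-2}$. Equation \eqref{riccati} then forces $t_N$ to converge to some $t$, and $R(z)=z-G(z)$ satisfies
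\begin{equation}\label{curve}
R(z)^2=z^2-2-\frac tz,\qquad \im R(z)>0\qquad(\im z>0).
\end{equation}
For $0<\epsilon\le1$, the function $|R(x+i\epsilon)|$ is bounded by $(x^2+3+|t/x|)^{1/2}$, which is locally integrable. We may therefore use dominated convergence in the inversion formula $\mu(dx)=\lim_{\epsilon\downarrow0}\pi^{-1}\im R(x+i\epsilon)\,dx$. It gives $\mu(dx)=\rho_t(x)\,dx$.

In particular $\mu$ has no atom at $0$, so $M(t):=\int_0^\infty\rho_t$ equals $c$. From \eqref{rho}, $M(0)=1/2$ and $M(t)<1/2$ for $t<0$, while $M$ is continuous and strictly increasing for $t\ge0$. Thus $t\ge0$ is determined by $c$ and depends continuously on it. All subsequential limits coincide, and (ii) is proved.

The support is also determined by \eqref{curve}. Since $R$ has no zero in the upper half-plane, the real cubic $z^3-2z-t$ has only real roots. Their sum is $0$ and their product is $t\ge0$. We can thus write them as $-A\le-B\le0<L$, with
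\[
A+B=L,\qquad L^2-AB=2,\qquad t=LAB .
\]
Setting $a=L/A\in[1,2]$ gives the parametrization of~\cite{MNSV}:
\begin{gather}
L=\frac{a\sqrt2}{\sqrt{a^2-a+1}},\qquad A=\frac La,\qquad B=\Big(1-\frac1a\Big)L,\label{Ldef}\\
\rho_t(x)=\frac1\pi\sqrt{\frac{(L-x)(x+A)(x+B)}{x}}\quad\text{on }[-A,-B]\cup(0,L].\label{twocut}
\end{gather}
After the substitution $x=Ls$, the condition $M(t)=c$ becomes
\begin{equation}\label{adef}
\int_0^1ds\,\sqrt{\frac{1-s}{s}}\sqrt{s^2+s+\frac{a-1}{a^2}}=\frac{\pi c}{2}\Big(1-\frac{a-1}{a^2}\Big).
\end{equation}
This has exactly one solution in $[1,2]$, because $c$ determines $t$ and hence the roots. At $c=1/2$ we have $t=B=0$ and $a=1$. At $c=1$ the negative interval carries no mass, so $A=B$ and $a=2$.

\medskip

The third step computes the energy. Consider the potential
\[
U(z)=\re\frac{z^2}{2}-\int\ln|z-s|\,\mu(ds).
\]
We have $\partial_xU(x+i\epsilon)=\re R(x+i\epsilon)$, and $U(x+i\epsilon)\to U(x)$ by monotone convergence. The bound on $|R|$ used above shows that $U$ is finite and locally absolutely continuous on $\R$, with $|U'(x)|=\sqrt{(x^2-2-t/x)_+}$. So $U$ equals a constant $u_+$ on $[0,L]$ and a constant $u_-$ on $[-A,-B]$.

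Outside these intervals $U''=1+\int(x-s)^{-2}\mu(ds)>0$, and $U'$ tends to zero at $-A$, at $L$, and at $-B$ if $B>0$. Hence $U$ decreases on $(-\infty,-A)$ and increases on $(-B,0)$ and $(L,\infty)$. It follows that $u_\pm$ is the minimum of $U$ on the closed half-line $\R_\pm$, and that
\begin{equation}\label{gap}
D(c):=u_+-u_-=\int_{-B}^0\sqrt{x^2-2-\frac tx}\,dx
=B\int_0^1\sqrt{(L+Bs)(A-Bs)\,\frac{1-s}{s}}\,ds .
\end{equation}
The function $D$ is continuous, and it is positive for $c>1/2$.

At finite $N$, moving the $i$th charge of the ground state to a point $x$ changes the energy by $N[V_i(x)-V_i(y_i)]$, where
\[
V_i(x)=\frac{x^2}{2}-\frac1N\sum_{j\ne i}\ln|x-y_j| .
\]
We claim that
\begin{equation}\label{cost}
\min_{\R_\pm}V_i\longrightarrow u_\pm\qquad\text{uniformly in }i.
\end{equation}
To see this, let $i$ depend on $N$ in any way. By $\mu_N\to\mu$ and \eqref{virial}, we have $N^{-1}\sum_{j\ne i}f(y_j)\to\int f\,d\mu$ for every continuous $f$ of logarithmic growth. Take $f(s)=\int_I\ln|x-s|\,dx$, with $I\subset\R_\pm$ a bounded interval. This shows that the average of $V_i$ over $I$ tends to that of $U$. Shrinking $I$ to a minimum point of $U$ on $\R_\pm$ gives $\limsup\min_{\R_\pm}V_i\le u_\pm$.

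The minimum points $x_N$ of $V_i$ on $\R_\pm$ are then bounded, because $V_i(x)\ge x^2/2-|x|-1$. Along any subsequence with $x_N\to x$, and for any $\epsilon>0$,
\[
V_i(x_N)\ge\frac{x_N^2}{2}-\frac1N\sum_{j\ne i}\ln|x_N+i\epsilon-y_j|
\longrightarrow\frac{x^2}{2}-\int\ln|x+i\epsilon-s|\,\mu(ds),
\]
since each logarithm is $\epsilon^{-1}$-Lipschitz in $x_N$. As $\epsilon\downarrow0$ the right side tends to $U(x)\ge u_\pm$. This proves \eqref{cost}.

We use \eqref{cost} twice. First, no charge of the ground state can lower the energy by moving within its own half-line. So $V_i(y_i)=u_++o(1)$ for the $k$ charges on the right, and $V_i(y_i)=u_-+o(1)$ for the others. The identity $2E_k=N\sum_iV_i(y_i)+\frac N2|y|^2$ and \eqref{virial} give
\begin{equation}\label{energy}
\frac{E_k}{N^2}\longrightarrow\frac18+\frac{c\,u_++(1-c)\,u_-}{2}.
\end{equation}

Second, for $k<N$ we may move one charge from the left to the best position on the right. This gives $E_{k+1}\le E_k+N[D(c)+o(1)]$. The opposite move, made in the ground state of $C_{k+1}$, gives $E_k\le E_{k+1}-N[D(c)+o(1)]$. Both hold along every sequence with $k/N\to c$, and $D$ is continuous. By compactness,
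\begin{equation}\label{increment}
E_{k+1}-E_k=N\,[D(k/N)+o(1)]\qquad\text{uniformly for }N/2\le k<N .
\end{equation}
Since $D\ge0$ and $E_j=E_{N-j}$, it follows that $\min_jE_j=E_{\lceil N/2\rceil}+o(N^2)$. Inserting either \eqref{energy} or the sum of \eqref{increment} into \eqref{reduction} proves \eqref{ld}, with
\begin{equation}\label{two}
\Phi(c)=\frac{c\,u_++(1-c)\,u_--u_0}{2}=\int_{1/2}^cD(c')\,dc'.
\end{equation}
Here $u_0$ is the common value of $u_\pm$ at $c=1/2$. The second expression, which is the form found in~\cite{PC}, shows that $\Phi$ increases strictly from $\Phi(1/2)=0$.

\medskip

What remains is calculus. At $c=1/2$ and $c=1$ we evaluate $u_+=U(0)=-\int\ln|x|\,\mu(dx)$ with the series $\ln\sin(\theta/2)=-\ln2-\sum_{n\ge1}n^{-1}\cos n\theta$. For $c=1/2$, the substitution $|x|=\sqrt2\sin(\theta/2)$ gives $\theta\in[0,\pi]$ the density $(1+\cos\theta)/\pi$, whence $u_0=(1+\ln2)/2$. For $c=1$ we have $L^2=8/3$, and $x=L\sin^2(\theta/2)$ gives the density $(1+\frac23\cos\theta-\frac13\cos2\theta)/\pi$. Hence $u_+=(1+\ln6)/2$ and $\Phi(1)=(\ln3)/4$.

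For general $c$, the functions $U(\pm x)-x^2/2+\ln x$ vanish as $x\to+\infty$. For $x>L$ and $x>A$ respectively, their derivatives are $-W_\pm(x)$, where\footnote{In the arXiv text of~\cite{MNSV} the root in $W_-$ carries a plus sign. This is a misprint, since the integral of $W_-$ would then diverge.}
\begin{equation}\label{W}
W_\pm(x)=x-\frac1x-\sqrt{\frac{(x\mp L)(x\pm A)(x\pm B)}{x}} .
\end{equation}
Therefore
\[
u_+=\frac{L^2}{2}-\ln L+\int_L^\infty W_+(x)\,dx,\qquad
u_-=\frac{A^2}{2}-\ln A+\int_A^\infty W_-(x)\,dx .
\]
Substituting in \eqref{two}, with $L$ and $a$ given by \eqref{Ldef} and \eqref{adef}, we arrive at
\begin{equation}\label{phi}
\begin{split}
\Phi(c)={}&\frac14\big[L^2-1-\ln(2L^2)\big]+\frac{1-c}{2}\ln a-\frac{(1-c)(a^2-1)}{4a^2}L^2\\
&+\frac c2\int_L^\infty W_+(x)\,dx+\frac{1-c}{2}\int_{L/a}^\infty W_-(x)\,dx .
\end{split}
\end{equation}
This is the formula of~\cite{MNSV}, and (i) is proved.

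To obtain (iii), let $\delta=c-1/2\downarrow0$. Then $t\to0$, both $L$ and $A$ tend to $\sqrt2$, and $B=t/(LA)\simeq t/2$. Equation \eqref{gap} gives $D\simeq\pi t/(2\sqrt2)$. For $x>0$ the density \eqref{rho} is nondecreasing and absolutely continuous in $t$. By Tonelli's theorem, $\delta=M(t)-M(0)$ is thus the integral of
\[
M'(t)=\frac1{2\pi}\int_0^L\frac{dx}{\sqrt{x(x+B)(L-x)(x+A)}}
=\frac{1}{2\pi\sqrt{LA}}\int_0^1\frac{dx}{\sqrt{x(x+B)}}+O(1)
\simeq\frac{\ln(1/t)}{2\sqrt2\,\pi}.
\]
In the middle step we used $[(L-x)(x+A)]^{-1/2}=(LA)^{-1/2}+O(x)$ on $[0,1]$, and the fact that $[1,L]$ contributes $O(1)$. So $\delta\simeq t\ln(1/t)/(2\sqrt2\,\pi)$, which implies $\ln\delta\simeq\ln t$ and
\[
\Phi'(c)=D(c)\simeq\frac{\pi^2\delta}{\ln(1/\delta)} .
\]
One integration gives \eqref{sing}. This completes the proof of (i)--(iii).

\medskip

We turn finally to the variance of the index. For each fixed $\beta>0$,
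\begin{equation}\label{var}
\Delta(N)=\avg{(N_+-N/2)^2}=\frac{\ln N}{\beta\pi^2}+O(1).
\end{equation}
In~\cite{MNSV} this is inferred by using \eqref{sing} at $|c-1/2|\sim\sqrt{\ln N}/N$, a scale that the limit \eqref{ld} does not control. Exact formulas confirm it for $\beta=2$~\cite{MNSV2,WF}. For general $\beta$, Bao and Su~\cite{BS} proved the corresponding central limit theorem, and Najnudel and Vir\'ag~\cite{NV} proved a bound $O(\ln N)$. We derive \eqref{var} by the phase method of~\cite{Killip,VV}. The argument is independent of everything above.

Let $g_n$ be standard Gaussian variables and let $b_n^2$ be Gamma variables of shape $\alpha_n=\beta n/2$ and scale $1$, all independent. Form the symmetric tridiagonal matrix with diagonal $g_1,\dots,g_N$ and off-diagonal $b_1,\dots,b_{N-1}$. By the theorem of Dumitriu and Edelman~\cite{DE}, its eigenvalues divided by $\sqrt\beta$ have the law \eqref{jpdf}. Gaussian elimination gives the pivots $d_1=g_1$ and $d_{n+1}=g_{n+1}-b_n^2/d_n$, which are almost surely nonzero. By Sylvester's law of inertia, $2N_+-N=\sum_{n\le N}\sgn d_n$.

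Put $s_n=\max(1,\alpha_n-\beta/4-1)^{1/2}$, so that $s_ns_{n+1}=\alpha_n-1+O(1/n)$, and define
\[
\phi_n=\arctan\frac{d_n}{s_n},\qquad \eta_n=\frac{g_{n+1}}{s_{n+1}},\qquad \zeta_n=\ln\frac{b_n^2}{s_ns_{n+1}} .
\]
With $w=-\cot\phi_n$, the recursion becomes
\begin{equation}\label{xi}
\xi_n:=\phi_{n+1}-\phi_n+\frac\pi2\sgn d_n=F(\eta_n,\zeta_n),\qquad
F(\eta,\zeta)=\arctan(\eta+e^\zeta w)-\arctan w .
\end{equation}
The cumulants of $\ln b_n^2$ are the derivatives of $\ln\Gamma$ at $\alpha_n$. Stirling's expansion therefore gives $\avg{\zeta_n}=1/(2\alpha_n)$ and $\avg{\zeta_n^2}=\avg{\eta_n^2}=1/\alpha_n$, up to errors $O(n^{-2})$. The $r$th absolute moments of $\eta_n$ and $\zeta_n$ are $O(n^{-r/2})$.

The derivatives of $F$ of orders one to three are combinations of terms $(v-\eta)^j\arctan^{(l)}v$, with $v=\eta+e^\zeta w$, $1\le l\le3$ and $j\le l$. They are thus $O(1+|\eta|^3)$, uniformly in $w$ and $\zeta$. At the origin,
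\[
F_\zeta+F_{\eta\eta}+F_{\zeta\zeta}=0,\qquad F_\eta^2+F_\zeta^2=\frac1{1+w^2}=\sin^2\phi_n .
\]
By Taylor's formula, given $d_1,\dots,d_n$, the mean and third absolute moment of $\xi_n$ are $O(n^{-3/2})$, and its second moment is $\sin^2\phi_n/\alpha_n+O(n^{-3/2})$.

The dependence on $\phi_n$ cancels over two steps, because \eqref{xi} gives $\sin^2\phi_n+\sin^2\phi_{n+1}=1+O(|\xi_n|)$. Set $X_j=\xi_{2j-1}+\xi_{2j}$, and write $\avg{\cdot}_j$ for the expectation given $d_1,\dots,d_{2j+1}$. Then, with nonrandom error bounds,
\begin{equation}\label{moments}
\avg{X_j}_{j-1}=O(j^{-3/2}),\qquad
\avg{X_j^2}_{j-1}=\frac1{\beta j}+O(j^{-3/2}),\qquad
\avg{|X_j|^3}_{j-1}=O(j^{-3/2}).
\end{equation}
Let $S_j=\phi_1+X_1+\dots+X_j$ and $J=\lfloor N/2\rfloor$. Summing \eqref{xi} shows that $S_J\equiv\phi_{2J+1}$ modulo $\pi$, and that
\begin{equation}\label{round}
\pi(N_+-N/2)=S_J+h(S_J).
\end{equation}
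Here $h$ has period $\pi$. On $(-\pi/2,\pi/2)$ it is $h(\phi)=-\phi$ for even $N$ and $h(\phi)=\frac\pi2\sgn\phi-\phi$ for odd $N$. In both cases $h$ has mean zero and bounded variation over a period.

By \eqref{moments}, $S_j$ differs by a uniformly bounded amount from a martingale whose increments have variance $O(1/j)$. Hence $\avg{|S_j|}=O(\sqrt{\ln(j+2)})$, and
\[
\avg{S_j^2}-\avg{S_{j-1}^2}=\frac1{\beta j}+O\big(j^{-3/2}\sqrt{\ln(j+2)}\big).
\]
Thus $\avg{S_J^2}=\beta^{-1}\ln N+O(1)$. In view of \eqref{round}, it remains to show that $\avg{S_Jh(S_J)}=O(1)$.

For integers $m\ge1$, Eq.~\eqref{moments} gives $\avg{e^{2imX_l}}_{l-1}=e^{-2m^2/(\beta l)}+O(m^3l^{-3/2})$. Iterating from $l=J$ down to $l=j+1$, we get
\[
\big|\avg{e^{2imS_J}}_j\big|\le\Big(\frac{j+1}{J+1}\Big)^{2m^2/\beta}+O(m^3j^{-1/2})\qquad(1\le j\le J).
\]
We now use the Erd\H{o}s--Tur\'an inequality~\cite{KN}. For a probability law $\nu$ on $\R/\pi\mathbb Z$ and any integer $K\ge1$, it states that the mass of every arc differs from its normalized length by at most an absolute constant times $K^{-1}+\sum_{m=1}^Km^{-1}|\int e^{2im\phi}d\nu|$. Integration by parts gives a bound of the same form for $|\int h\,d\nu|$. Taking $K=\lceil j^{1/8}\rceil$, we find
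\begin{equation}\label{mix}
\avg{h(S_J)}_j=O\big(j^{-1/8}+(j/J)^{2/\beta}\big)
\end{equation}
when $j+1\le(J+1)/2$. For the remaining $j\le J$ this holds because $h$ is bounded.

Split $S_J$ as $S_1+(S_2-S_1)+(S_4-S_2)+\cdots$, cutting at the powers of two and ending at $J$. Each piece has bounded second moment and is known at its final time $j$. Its contribution to $\avg{S_Jh(S_J)}$ is therefore bounded by the right side of \eqref{mix}. These bounds form two geometric series with sum $O(1)$, which proves \eqref{var}.

\medskip

The proof of (i)--(iii) rested on two features of the problem. Fixing the index confines the ordered eigenvalues to a convex cone on which the energy is convex, and the external force is a polynomial. It is natural to try the same argument for a nonzero threshold, and for the Wishart and Jacobi ensembles, where the force is rational. Cauchy ensembles would need a replacement for \eqref{convex}, since their confining potential is not convex.

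\end{document}
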